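# Team Decision Problems with a Conditional Quadratic Constraint: An S-Procedure for Synthesis and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-dimensional teams in which each player sees a linear measurement of the state of nature. The team must make one quadratic form in the state and the decisions negative at every nonzero state where a second form is nonpositive. This is the strict version of an S-procedure problem left open by Gattami, and it includes robust performance under one norm-bounded model error. We classify the information patterns for which linear decisions suffice, and those for which their existence can be decided efficiently. If the players' information is totally ordered, then for arbitrary forms a continuous odd solution exists only if a linear one does, and this can be decided in polynomial time. Neither continuity nor oddness can be dropped, and every other pattern has a problem with a Lipschitz odd solution but no linear one. When the first form is convex and the second concave in the decisions, linear feasibility is decidable in polynomial time as long as each player's information is incomparable with that of at most one other player. For every remaining pattern, exact linear feasibility is NP-hard, although it involves only one scalar multiplier. We apply the results to robust control of time-varying plants.

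## I. Introduction

A team with an uncertain model must perform well in the states of nature that the model allows, and which states are allowed depends on the team's own decisions. In a linear quadratic setting, the task is to find decisions $u_i=\mu_i(C_ix)$ such that

$$J_1(x,u)\le 0\ \Longrightarrow\ J_0(x,u)<0\qquad\text{for all }x\ne0,\tag{1}$$

where $J_0$ and $J_1$ are quadratic forms. The main example is *robust performance*. Here $x=(w,p)$ consists of a disturbance $w$ and the output $p$ of a model error of gain at most one. The input $q$ of the model error and the controlled output $z$ are linear in $(x,u)$, and

$$J_0=|z|^2-|w|^2,\qquad J_1=|p|^2-|q|^2.\tag{2}$$

Without the condition $J_1\le0$, much is known. Linear decisions are optimal for static Gaussian teams with convex quadratic cost [2], and for partially nested ones [3]. A worst case problem with two players was solved in [4], and linear optimality for one convex worst case objective was proved in [5]. Gattami [1] studied several simultaneous convex constraints and reduced the search for linear decisions to semidefinite programming. That paper ends by posing the conditional problem, and leaves open whether its nonconvex search for linear decisions can be convexified. We treat it with a strict inequality in the conclusion, as is usual in suboptimal $\mathcal H_\infty$ design.

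The closest results on linearity concern centralized stabilization. Linear feedback suffices for quadratic stabilization under norm-bounded uncertainty [7]. It also suffices for absolute stabilization of time-invariant plants [9], by an S-procedure that rests on shift invariance [8]. Problem (1) has no such invariance, and some restriction on the decisions is needed.

**Example 1.** One player sees $(w,p)\in\mathbb R^2$. Let $z=u$ and $q=2(w+p)-u$ in (2). The odd decision

$$u=0\ \text{ if }|w|\ge|p|,\qquad u=2(w+p)\ \text{ otherwise}$$

satisfies (1). For each $\tau\in[0,1]$, however, the state $(w,p)=(\tau,1-\tau)$ gives $(1-\tau)J_0-\tau J_1\ge3\tau(1-\tau)\ge0$ for all $u$. By Proposition 1 below, no linear decision satisfies (1).

The decision in the example jumps. We ask when continuous odd decisions can be replaced by linear ones, and when the existence of linear ones can be decided efficiently. Both answers depend on how the players are ordered by their information. The order is a *chain* if all players are comparable, and a *semichain* if each player is incomparable with at most one other. Theorems 1–4 give the following classification.

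| Information pattern | Does a continuous odd solution imply a linear one? | Deciding whether a linear solution exists |
|---|---|---|
| Chain | Yes, for arbitrary forms | Polynomial time, for arbitrary forms |
| Semichain, not a chain | No | Polynomial time, if $J_0$ is convex and $J_1$ concave in $u$ |
| Any other | No | NP-hard |

The negative entries hold already for problems of the form (2), which satisfy the convexity assumption. Centralized output feedback gives a chain. Two controllers that share measurements with a one-step delay give a semichain. A third controller, or a second step of delay, makes the problem NP-hard.

Several ingredients have precedents. For a fixed multiplier, our test for chains is an indefinite relative of Arveson's distance formula [11] and of Helmersson's inertia test [10]. The topology of quadratic inequalities is related to the inertia of their linear combinations in [12]. Semichains are known as the orders whose systems of Hilbert subspaces can be classified [17], and we use the classical theorem on two projections [16]. Bilinear matrix inequalities are NP-hard in general [13]. Our hard instances have one scalar multiplier and are convex once it is fixed. Their encoding of bits adapts an idea of Matsui [15].

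## II. Notation

| Symbol | Meaning |
|---|---|
| $\lvert\cdot\rvert$ | Euclidean or Frobenius norm |
| $A^T$, $\mathbf{Tr}\,A$ | Transpose and trace |
| $\succeq,\ \prec$ | Semidefinite and definite matrix inequalities |
| $C$ | The matrices $C_1,\dots,C_N$ stacked |
| $\mathbb K$ | The matrices $\mathbf{diag}(K_1,\dots,K_N)$, where $K_i$ maps $y_i$ to $u_i$ |
| $G_i$ | The block row of $G$ that belongs to $u_i$ |
| $\mathrm{ind}(F,V)$ | Largest dimension of a subspace of $V$ on which the form $F$ is negative definite |

Complexity statements refer to rational data and the bit model.

## III. Team Problems with a Conditional Constraint

Let $x\in\mathbb R^n$, $y_i=C_ix$ and $u=(u_1,\dots,u_N)\in\mathbb R^m$. We write $\mu(x)=(\mu_1(C_1x),\dots,\mu_N(C_Nx))$. A decision is *feasible* if it satisfies (1), and *odd* if $\mu_i(-y_i)=-\mu_i(y_i)$ for all $i$. For $\tau\in[0,1]$, put

$$F_\tau(x,u)=(1-\tau)J_0(x,u)-\tau J_1(x,u)=x^TQ_\tau x+2x^TS_\tau u+u^TR_\tau u .$$

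Then $\mu$ is feasible exactly when

$$\min\{F_0(x,\mu(x)),\,F_1(x,\mu(x))\}<0\qquad\text{for all }x\neq0.\tag{3}$$

We use the S-lemma in the following form.

**Proposition 1 (Yuan).** Two quadratic forms $f_0,f_1$ on $\mathbb R^n$ satisfy $\min\{f_0,f_1\}<0$ away from the origin if and only if some convex combination of them is negative definite.

*Proof.* The semidefinite version is in [6]. Apply it to $f_j+\varepsilon|x|^2$ with $\varepsilon>0$ small. ∎

Thus a feasible linear decision exists if and only if the set of multipliers

$$\mathcal T=\{\tau\in[0,1]:\ \text{some }K\in\mathbb K\text{ has }F_\tau(x,KCx)<0\text{ for all }x\ne0\}$$

is nonempty. This set is relatively open in $[0,1]$.

An *information pattern* is a partial order $\sqsubseteq$ on the players. A team has this pattern if $i\sqsubseteq j$ implies $\ker C_j\subseteq\ker C_i$, so that player $j$ knows $y_i$.

**Remark 1.** A problem on a subset of a pattern, with the induced order, extends to the whole pattern. Give each additional player no influence on the forms, and let it see the measurements of the original players below it.

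## IV. Teams with Nested Information

Let the pattern be the chain $1\sqsubseteq\dots\sqsubseteq N$. Put $X_0=\mathbb R^n$, $X_k=\ker C_k$, $n_k=\dim X_k$, and

$$V_k=\{(x,u):\ x\in X_k,\ u_1=\dots=u_k=0\},\qquad k=0,\dots,N.$$

Both sequences of subspaces decrease with $k$.

**Theorem 1.** For a chain and arbitrary quadratic forms $J_0,J_1$, the following are equivalent.

1. There is a continuous odd feasible decision.
2. There is a linear feasible decision.
3. For some $\tau\in[0,1]$,
$$\mathrm{ind}(F_\tau,V_k)\ge n_k,\qquad k=0,\dots,N.\tag{4}$$

These conditions can be decided in polynomial time.

*Proof.* We first show that $\tau\in\mathcal T$ is equivalent to (4). If $K$ works for $\tau$, the graph of $KC$ over $X_k$ is a negative definite subspace of $V_k$ of dimension $n_k$.

Conversely, assume (4) and put $X_{N+1}=\{0\}$. For $k=N,\dots,0$, we extend a linear map from $X_{k+1}$ to $X_k$ so that its graph is a negative definite subspace of $V_k$. By Sylvester's law of inertia, the graph over $X_{k+1}$ extends to such a subspace of dimension $n_k$ by adding vectors $e_1,\dots,e_r$. Let $\xi_1,\dots,\xi_r$ be a basis of $X_k$ modulo $X_{k+1}$, and replace $e_j$ by $e_j+t(\xi_j,0)$. The resulting subspace is a graph over $X_k$ for all but finitely many $t$, and it is negative definite for small $t$. The $i$th block row of the final map vanishes on $\ker C_i$, so it has the form $K_iC_i$.

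Hence conditions 2 and 3 are equivalent, and they imply condition 1. Suppose now that $\mu$ is continuous, odd and feasible, but that (4) fails for every $\tau$. We will construct a continuous function from $[0,1]$ onto $\{0,1\}$.

For $n_k\ge1$, call a linear map $L:V_k\to\mathbb R^{n_k-1}$ a *$(k,\tau)$-test* if $F_\tau\ge0$ on $\ker L$. Such a test exists exactly when $\mathrm{ind}(F_\tau,V_k)<n_k$, so every $\tau$ has a test for some $k$. Since $\mu_i(0)=0$, we have $(x,\mu(x))\in V_k$ for $x\in X_k$. On $X_k$ define

$$\Phi_L(x)=L(x,\mu(x)),\qquad g(x)=F_0(x,\mu(x))-F_1(x,\mu(x)).$$

The map $\Phi_L$ is odd and $g$ is even. At a zero $x\ne0$ of $\Phi_L$ we have $F_\tau(x,\mu(x))\ge0$, so (3) gives $g(x)\ne0$. Therefore the parity

$$\nu(L)=\nu(\Phi_L,g)\in\{0,1\}$$

of Proposition 2 in the Appendix is defined on the unit sphere of $X_k$. It counts, modulo two, the antipodal pairs of zeros of $\Phi_L$ at which $g>0$. By (3), all zeros have $g>0$ if $\tau=0$, and all have $g<0$ if $\tau=1$. Thus

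$$\nu(L)=1\ \text{ for }\tau=0,\qquad \nu(L)=0\ \text{ for }\tau=1.\tag{5}$$

*Step 1: the parity depends only on $k$ and $\tau$.* Choose coordinates $(v^-,v^+)$ on $V_k$ in which $F_\tau=-|v^-|^2+h(v^+)$, with $h$ positive semidefinite. If $L$ is a test, then so is $L_t(v^-,v^+)=L(v^-,tv^+)$ for $0\le t\le1$, because on its kernel

$$|v^-|^2\le t^2h(v^+)\le h(v^+).$$

By homotopy invariance, $\nu(L)=\nu(L_0)$. The map $L_0$ depends only on $v^-$ and is injective in that variable. Any two such maps differ by an invertible matrix on the left, so they have the same parity.

*Step 2: the parity does not depend on $k$.* Suppose that tests exist for both $(k,\tau)$ and $(l,\tau)$, with $k<l$. Choose a subspace $E'\subseteq V_l$ of codimension $n_l-1$ on which $F_\tau\ge0$.

In the coordinates of Step 1, $E'$ is the graph of a partially defined linear map $v^-=\Gamma v^+$ with $|\Gamma v^+|^2\le h(v^+)$. This map extends to all $v^+$ with the same bound: factor out the kernel of $h$, and extend by zero on the orthogonal complement of the domain. The extended graph is a nonnegative subspace of codimension $\mathrm{ind}(F_\tau,V_k)\le n_k-1$. Also,

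$$\dim E'=\dim V_l-n_l+1\le\dim V_k-n_k+1.$$

Hence there is a nonnegative subspace $E\supseteq E'$ of codimension exactly $n_k-1$ in $V_k$.

Put $r=n_k-n_l$. Then

$$\dim(E+V_l)\le\dim E+\dim V_l-\dim E'=\dim V_k-r.$$

So $E$ is the kernel of a $(k,\tau)$-test $L=(L^1,L^2)$ whose first $r$ rows $L^1$ vanish on $V_l$. The restriction of $L^2$ to $V_l$ has $n_l-1$ rows and kernel $E\cap V_l$, so it is an $(l,\tau)$-test.

Write $x\in X_k$ as $(\eta,\xi)$, with $\xi\in X_l$ and $\eta$ orthogonal to $X_l$. Players $1,\dots,l$ do not see $\xi$. A change in $\xi$ therefore changes $(x,\mu(x))$ by an element of $V_l$, and $L^1(x,\mu(x))$ depends only on $\eta$. Lemma 2 in the Appendix now shows that the two tests have the same parity. Call this common value $\nu(\tau)$.

*Step 3: $\nu(\tau)$ is continuous.* Let $\tau_j\to\tau$, and choose tests $L_j$ for $\tau_j$ with orthonormal rows. Along a subsequence they have the same $k$ and converge to a map $L$. Their kernels converge to $\ker L$, so $L$ is a $(k,\tau)$-test. Since $\Phi_{L_j}\to\Phi_L$ uniformly on the sphere, $\nu(L_j)=\nu(L)$ for large $j$ in the subsequence. This applies to every sequence tending to $\tau$, so $\nu$ is continuous. That contradicts (5).

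It remains to decide (4). In a rational basis of $V_k$, the matrix of $F_\tau$ is affine in $\tau$. By Descartes' rule, its inertia is determined by the signs of the coefficients of its characteristic polynomial. These are polynomials in $\tau$ of degree at most $n+m$. Isolate the roots of the nonzero ones, for all $k$, and check one rational point in each open interval into which they divide $[0,1]$. This takes polynomial time, and it suffices because $\mathcal T$ is relatively open. ∎

Example 1 shows that continuity is needed. So is oddness, even when $F_0$ and $F_1$ are convex in $u$.

**Example 2.** Let $x=(a,b,s)$, $y_1=(a,b)$, $y_2=x$, and

$$F_0=(u_2-s)^2-\tfrac34s^2+2su_1+a^2-3b^2,$$
$$F_1=(u_2+s)^2-\tfrac34s^2+2su_1+b^2-3a^2.$$

Under any linear decision, $F_\tau\ge0$ at $(1,0,0)$ if $\tau\le\frac14$, at $(0,1,0)$ if $\tau\ge\frac34$, and at $(0,0,1)$ otherwise. Hence $\mathcal T$ is empty.

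Take $\mu_1=(a^2-b^2)/\sqrt{a^2+b^2}$, with $\mu_1(0)=0$, and put $\sigma=s+2\mu_1$. Scale to $a^2+b^2=1$, so that $d=\mu_1\in[-1,1]$.

- If $\sigma=0$, then $u_2=0$ gives the two forms the values $-3d^2\pm2d-1<0$.
- If $\sigma\ge0$, then $u_2=-s$ gives $F_1=-\frac34s^2+2sd-2d-1$. This is at most $\frac43d^2-2d-1<0$ for $d\ge0$, and at most $-7d^2-2d-1<0$ for $d<0$.
- If $\sigma\le0$, then $u_2=s$ gives $F_0<0$ by symmetry.

The last two conclusions also hold when $a=b=0$ and $s\neq0$. By compactness, there is $\delta>0$ such that $u_2=0$ makes both forms negative whenever $x\neq0$ and $|\sigma|\le\delta|x|$. Let $\mu_2=-s\,\mathrm{sat}(\sigma/(\delta|x|))$, where $\mathrm{sat}$ clips to $[-1,1]$, and let $\mu_2(0)=0$. This decision is continuous, and it is feasible by convexity in $u_2$.

## V. Teams with Incomparable Players

Theorem 1 characterizes chains.

**Theorem 2.** Every pattern that is not a chain has a robust performance problem (2) with an odd, homogeneous, Lipschitz feasible decision and no linear feasible decision.

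*Proof.* By Remark 1, two players suffice. Let $x=(a,b,c)$, $y_1=(a,c)$ and $y_2=(b,c)$, with scalar decisions. For positive constants $\varepsilon$ and $\Lambda$, set

$$h=(7b-3a)u_1+(7a-3b)u_2+\varepsilon(|x|^2+|u|^2),$$
$$e=c^2-3a^2-2ab-3b^2,\qquad F_0=h+\Lambda e,\qquad F_1=h-\Lambda e .$$

Take a random $x$ with $\mathbf Ea^2=\mathbf Eb^2=7$, $\mathbf Eab=3$, $\mathbf Ec^2=48$ and $\mathbf Eac=\mathbf Ebc=0$. Then $\mathbf Ee=0$. Moreover, $7b-3a$ is orthogonal to $y_1$ and $7a-3b$ is orthogonal to $y_2$. Thus $\mathbf EF_\tau(x,KCx)>0$ for all $K$ and $\tau$, and $\mathcal T$ is empty.

Now let

$$\mu_1(a,c)=\frac{14a^3}{\max\{a^2,c^2\}}-3a,\qquad \mu_2(b,c)=\frac{14b^3}{\max\{b^2,c^2\}}-3b,$$

with value zero at the origin. These functions are odd, homogeneous and Lipschitz. If $e=0$ and $x\ne0$, then $c^2\ge2(a^2+b^2)>0$, so both denominators equal $c^2$. The identity

$$(7b-3a)a^3+(7a-3b)b^3=-(3a^2+2ab+3b^2)(a^2-3ab+b^2)$$

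then gives

$$(7b-3a)\mu_1+(7a-3b)\mu_2=-5(a^2+b^2)<0.$$

Fix $\varepsilon$ so small that $h(x,\mu(x))<0$ on the compact set $\{e=0,\ |x|=1\}$. On the part of the unit sphere where $h(x,\mu(x))\ge0$, the value $|e|$ is bounded away from zero. So for all large $\Lambda$, we have $\min\{F_0,F_1\}=h-\Lambda|e|<0$ on the sphere. By homogeneity, $\mu$ is feasible.

Finally, take $\Lambda$ large and then $\kappa$ large. The forms $F_0+\kappa(a^2+b^2)$ and $F_1+\kappa c^2$ are then positive semidefinite in $(x,u)$. Write them as $|z|^2$ and $|q|^2$. With $w=\sqrt\kappa\,(a,b)$ and $p=\sqrt\kappa\,c$, the problem has the form (2). ∎

## VI. Computation of Linear Team Decisions

In this section $J_0$ is convex and $J_1$ is concave in $u$, so $R_\tau\succeq0$ for all $\tau$. By a Schur complement, $\tau\in\mathcal T$ if and only if some $K\in\mathbb K$ satisfies the linear matrix inequality

$$\begin{bmatrix}Q_\tau+S_\tau KC+(S_\tau KC)^T&(R_\tau^{1/2}KC)^T\\ R_\tau^{1/2}KC&-I\end{bmatrix}\prec0.\tag{6}$$

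All the nonconvexity thus lies in the scalar $\tau$. We work with the dual of (6).

**Lemma 1.** We have $\tau\notin\mathcal T$ if and only if, for some $r$, there are $Z\in\mathbb R^{n\times r}$, $Z\neq0$, and $W\in\mathbb R^{m\times r}$ such that $G=S_\tau^TZ+R_\tau W$ satisfies

$$G_i(C_iZ)^T=0\ \text{ for all }i,\qquad H_\tau(Z,W):=\mathbf{Tr}(Z^TQ_\tau Z-W^TR_\tau W)\ge0.\tag{7}$$

*Proof.* By separation, (6) is infeasible exactly when some nonzero $Y\succeq0$ has an inner product with its left side that is nonnegative and independent of $K$. Write $Y=\left[\begin{smallmatrix}Z\\U\end{smallmatrix}\right]\left[\begin{smallmatrix}Z\\U\end{smallmatrix}\right]^T$. The inner product is

$$\mathbf{Tr}(Z^TQ_\tau Z)-|U|^2+2\,\mathbf{Tr}\big((S_\tau^TZ+R_\tau^{1/2}U)^TKCZ\big).$$

Here $Z\ne0$, since otherwise nonnegativity would force $Y=0$. Projecting $U$ onto the range of $R_\tau$ preserves the last term and does not increase $|U|$. We may therefore take $U=R_\tau^{1/2}W$, and the two requirements become (7). ∎

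### A. Semichains

In a semichain, any third player lies above both members of an incomparable pair or below both. The players therefore split into totally ordered *levels* of size one or two.

Let $\Pi_\theta$ be the orthogonal projection of $\mathbb R^2$ onto the line through $(\cos\theta,\sin\theta)$. Given a level $\ell$ and an angle $\theta$, assign projections of $\mathbb R^2$ as follows:

- $P_i=0$ below level $\ell$, and $P_i=I$ above it;
- $P_i=\Pi_0$ for the first player of level $\ell$, and $P_i=\Pi_\theta$ for the second, if there is one.

Let $\mathcal L_\ell(\tau,\theta)$ be the linear space of pairs $(Z,W)$ with two columns such that

$$C_iZ(I-P_i)=0,\qquad (S_\tau^TZ+R_\tau W)_iP_i=0\qquad\text{for all }i.\tag{8}$$

**Theorem 3.** Let the pattern be a semichain, with $J_0$ convex and $J_1$ concave in $u$. Then $\tau\in\mathcal T$ if and only if, for every $\ell$ and $\theta$,

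$$H_\tau(Z,W)<0\qquad\text{for all }(Z,W)\in\mathcal L_\ell(\tau,\theta)\text{ with }Z\ne0.\tag{9}$$

In polynomial time, one can decide whether a feasible linear decision exists and, if so, find a rational $\tau$ for which (6) is feasible.

*Proof.* Equations (8) imply $G_i(C_iZ)^T=0$. So a violation of (9) gives $\tau\notin\mathcal T$ by Lemma 1.

Conversely, take $Z,W$ as in Lemma 1. Let $P_i$ be the orthogonal projection of $\mathbb R^r$ onto the row space of $C_iZ$. These projections satisfy (8), and their ranges increase along the pattern.

Let $E_\ell$ be the sum of the ranges up to level $\ell$, except that $E_0=\{0\}$ and the last $E_\ell$ is $\mathbb R^r$. On the orthogonal complement of $E_{\ell-1}$ in $E_\ell$, the projections of lower levels vanish and those of higher levels are the identity. The at most two projections of level $\ell$ leave this space invariant.

By Jordan's theorem on two projections (see [16]), this space is an orthogonal sum of common invariant lines, and of common invariant planes on which both projections have rank one. Doing this for every level decomposes $\mathbb R^r$.

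Let $O_j$ be a matrix whose columns are an orthonormal basis of the $j$th piece. Then $(ZO_j,WO_j)$ satisfies (8) with the restricted projections, and

$$\sum_jH_\tau(ZO_j,WO_j)=H_\tau(Z,W)\ge0.$$

Terms with $ZO_j=0$ are nonpositive, and not all $ZO_j$ vanish. So some piece has $ZO_j\ne0$ and a nonnegative term.

If this piece is a line, append a zero column to both matrices. Replace the scalar projections $\pi_i\in\{0,1\}$ of its level by $\mathbf{diag}(\pi_i,1-\pi_i)$, and keep $0$ and $I$ on the other levels. In either case, a rotation of the two columns makes the first projection of the level equal to $\Pi_0$. We obtain a violation of (9).

For the complexity claim, write (8) as $A_\ell(Z,W)=0$. The linear map $A_\ell$ has entries polynomial in $\tau,\cos\theta,\sin\theta$. Both $A_\ell$ and $H_\tau$ depend on $W$ only through $R_\tau W$. With the columns of $W$ restricted to the range of $R_\tau$, condition (9) says that $H_\tau$ is negative definite on $\ker A_\ell$. By Finsler's lemma, this holds exactly when

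$$\kappa^2|A_\ell(Z,W)|^2-\kappa H_\tau(Z,W)-|Z|^2$$

is a positive semidefinite form for some $\kappa>0$, and then for all larger $\kappa$.

A symmetric matrix $M$ is positive semidefinite exactly when all coefficients of $\det(sI+M)$ are nonnegative. Here these coefficients are polynomials in the four variables $\tau,\cos\theta,\sin\theta,\kappa$. They have polynomial degree and bit size, and interpolation computes them in polynomial time.

Thus $\mathcal T$ is defined by a first-order formula in four real variables. With a fixed number of variables, quantifier elimination takes time polynomial in the number, degrees and bit sizes of the polynomials [18]. It describes $\mathcal T$ by sign conditions on univariate polynomials. Root isolation then finds a rational point of this relatively open set, or shows that it is empty. ∎

Taking $J_1=-J_0$ gives a test, with one sweep over an angle, for the ordinary worst case team problem on a semichain.

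### B. All other patterns

**Theorem 4.** Fix a pattern that is not a semichain. It is NP-hard to decide whether a robust performance problem (2) with this pattern has a feasible linear decision, even when

$$z=w+B_0u,\qquad q=p+B_1u.\tag{10}$$

There are such problems of size polynomial in $d$ for which $\mathcal T$ has at least $2^d$ connected components.

*Proof.* Some player is incomparable with two others. By Remark 1, it suffices to construct problems with three players in which player 2 knows $y_1$. Such problems also have the pattern of three incomparable players.

Under (10), $Q_\tau=0$ and $S_\tau^Tx=(1-\tau)B_0^Tw+\tau B_1^Tp$. States with $w=0$ or $p=0$ show that $0,1\notin\mathcal T$. Let $0<\tau<1$. In (7), the inequality now says that $R_\tau W=0$.

Regard the rows of $Z$ as unknown vectors, each of type $w$ or type $p$. Player $i$ has an *observation list*, the rows of $C_iZ$, and an *action list*, the rows of $(S_\tau^TZ)_i$. Lemma 1 becomes:

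> $\tau\notin\mathcal T$ exactly when the unknowns can be chosen, not all zero, so that each player's action list is orthogonal to that player's observation list.

By choosing $C_i$, $B_0$ and $B_1$, we may put any rational linear combinations of the unknowns in an observation list. An action list may contain any expression $(1-\tau)\alpha+\tau\beta$, where $\alpha$ is a rational combination of type $w$ and $\beta$ is one of type $p$. For an expression of a single type, the positive factor can be ignored.

*Step 1: from 3SAT to linear inequalities with one parameter.* Take a formula with $d$ variables, and put $\varepsilon=16^{-d}/100$. For real unknowns $b_i$ and $e_{ij}$, $i<j$, write

$$t=\sum_{i=1}^d4^{-i}b_i,\qquad \psi=\sum_{i=1}^d16^{-i}b_i+2\sum_{i<j}4^{-i-j}e_{ij}.$$

Impose

$$0<b_i<1,\quad e_{ij}>0,\quad e_{ij}>b_i+b_j-1,\quad |\tau-t|<\varepsilon,\quad \psi<\tau t+\varepsilon.\tag{11}$$

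Require also that the values $b_i$ or $1-b_i$ of the literals in each clause have sum greater than $\frac12$.

A satisfying assignment, with $e_{ij}=b_ib_j$ and $\tau=t$, becomes a solution with $0<\tau<1$ after an arbitrarily small perturbation. Conversely, any solution has

$$b_ib_j-e_{ij}<\min\{b_ib_j,(1-b_i)(1-b_j)\}\le b_i(1-b_i).$$

Since $2\sum_{j>i}4^{-i-j}<\frac23\,16^{-i}$, it follows that

$$\tfrac13\sum_i16^{-i}b_i(1-b_i)\le\psi-t^2<2\varepsilon .$$

Hence $b_i$ is within $12\varepsilon16^i\le0.12$ of a bit $\hat b_i$. These bits satisfy every clause, because $3\cdot0.12<\frac12$. The same bounds give

$$\Big|\tau-\sum_i4^{-i}\hat b_i\Big|<0.17\cdot4^{-d}.\tag{12}$$

For fixed $\tau$, the system consists of strict affine inequalities. Homogenize it with an additional positive variable, and write it as $M_\tau^Tv<0$ componentwise, where $M_\tau=(1-\tau)M_0+\tau M_1$. By Gordan's theorem, it is infeasible exactly when

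$$M_\tau\xi=0\qquad\text{for some }\xi\ge0,\ \xi\ne0.\tag{13}$$

*Step 2: orthogonality relations.* For each column $a$ of $M_\tau$, take unknown vectors $w_a$ and $p_a$ of the two types. We allow complex vectors until Step 4. Impose

$$w_a\perp w_a-p_a,\qquad p_a\perp w_a-p_a,\qquad w_a\perp w_b\quad(a\ne b),$$

and, for each row $l$,

$$\sum_a\big((1-\tau)[M_0]_{la}w_a+\tau[M_1]_{la}p_a\big)\ \perp\ \sum_aw_a .$$

The first two relations force $p_a=w_a$. Given the third, the last says that $M_\tau\xi=0$ for $\xi_a=|w_a|^2$. So a nonzero solution exists exactly when (13) holds.

Let $f$ be the tuple of these unknowns, and number the relations as $\alpha_j(f)\perp\beta_j(f)$, $j=1,\dots,\rho$. They depend only on the Gram matrix of $f$, and each $\alpha_j$ is allowed in an action list.

*Step 3: three players.* Let $\omega=e^{2\pi\mathrm i/3}$. For each $j$, introduce three tuples of unknowns $g_j,g_j',g_j''$, with the same length and types as $f$. Put

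$$f_j^k=g_j+\omega^kg_j'+\omega^{2k}g_j'',\qquad k=0,1,2.$$

Define the lists as follows, where a tuple stands for all its entries.

| Player | Observation list | Action list |
|---|---|---|
| 1 | all $g_j$ | all $g_j'$ |
| 2 | all $g_j$ and $g_j'$ | all $g_j''$ |
| 3 | all $\beta_j(f_j^0)$, and $f_j^2+f_{j+1}^1$ for $j<\rho$ | all $\alpha_j(f_j^0)$, and $f_j^2-f_{j+1}^1$ for $j<\rho$ |

Suppose that this system has a nonzero solution. Players 1 and 2 make the three families $g,g',g''$ mutually orthogonal. Hence each of $f_j^0,f_j^1,f_j^2$ has as its Gram matrix the sum of those of $g_j,g_j',g_j''$.

Player 3 makes the matrix of inner products between $f_j^2+f_{j+1}^1$ and $f_j^2-f_{j+1}^1$ vanish. Its Hermitian part is the difference of the Gram matrices of $f_j^2$ and $f_{j+1}^1$. So all $f_j^k$ have the same nonzero Gram matrix. It satisfies the $j$th relation because $f_j^0$ does, and therefore it solves the system of Step 2.

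Conversely, take a nonzero solution of Step 2. Let the $f_j^k$ be isometric copies of it in $3\rho$ mutually orthogonal spaces. The lists of player 3 are then orthogonal. Define $g_j,g_j',g_j''$ as $\frac13\sum_k\omega^{-sk}f_j^k$ for $s=0,1,2$. These three families are mutually orthogonal because $1+\omega+\omega^2=0$.

*Step 4: real rational data.* Write each unknown as $\eta+\omega\eta'$, with real vectors $\eta,\eta'$ of the same type. Since $\omega^2=-1-\omega$, each list member becomes $\zeta+\omega\zeta'$, where $\zeta$ and $\zeta'$ are real expressions of the allowed form. Replace that member by $\zeta$ and $\zeta'$.

A nonzero solution of this real system gives one of the complex system. Conversely, given a complex solution, replace every vector $v$ by $(v,\mathrm iv)$. Hermitian orthogonality is preserved, and all bilinear products $v^Tv'$ now vanish. For two orthogonal list members, the real and imaginary parts of one are therefore orthogonal to those of the other. This solves the real system.

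We have built, in polynomial time, a problem (10) whose set $\mathcal T$ consists of the $\tau\in(0,1)$ for which the system of Step 1 is feasible. It is nonempty exactly when the formula is satisfiable. For a formula with no clauses, each of the $2^d$ assignments contributes points to $\mathcal T$, and (12) separates them. ∎

The intervals in (12) are exponentially short. The theorem concerns exact feasibility, and does not exclude approximate design by a search over scalings, as in [14].

## VII. Distributed Linear Quadratic Control with Model Uncertainty

Consider the time-varying plant

$$s(k+1)=A(k)s(k)+B(k)u(k)+E(k)x(k),\qquad s(0)=0,$$

where $x(k)=(w(k),p(k))$. The signals $z(k)$ and $q(k)$ are linear in $(s(k),u(k),x(k))$. Controller $i$ remembers its measurements $y_i(k)$, which are linear in $(s(k),x(k))$. Dimensions may depend on $k$. Under *sharing with delay $D$*, each controller also knows all measurements up to time $k-D$.

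Stack the signals over a finite horizon, with the data listed for each time step. The controllers are *feasible* if (1) holds for the forms (2). The model error is thus described by the sum constraint $\sum_k|p(k)|^2\le\sum_k|q(k)|^2$.

**Theorem 5.** On a finite horizon, the following hold.

1. For one controller, a continuous odd feasible controller exists if and only if a linear one does. This can be decided in polynomial time.
2. For two controllers with delay one, the existence of feasible linear controllers can be decided in polynomial time.
3. For three controllers with delay one, or two controllers with delay two, that question is NP-hard.

*Proof.* In the first two cases we use the static reduction of [3], with one player for each controller and time. Let $\bar y_i(k)$ be the measurement that results from $u=0$. It is linear in $x$, and $y_i(k)-\bar y_i(k)$ is linear in earlier decisions.

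Every player knows all measurements from earlier times. By induction on time, continuous odd functions of the measurements are continuous odd functions of the corresponding $\bar y$. Likewise, linear functions of $\bar y$ can be implemented as linear functions of the measurements. The resulting pattern is a chain in case 1 and a semichain in case 2, so Theorems 1 and 3 apply.

Three controllers realize the problems of Theorem 4 in one time step. With two controllers and delay two, let controller 1 act as player 1 at time 0 and as player 2 at time 1. Let controller 2 act as player 3 at time 0. Store $x(0)$ and $u(0)$ in the state, and produce the outputs (10) at time 1. ∎

The linearity statement extends to an infinite horizon without time invariance. Say that a controller has *margin $\varepsilon$* if $\min\{F_0,F_1\}\le-\varepsilon|x|^2$ for all $x$ on every finite horizon.

**Corollary 1.** Consider one controller and a plant defined for all $k\ge0$. Suppose that $u(k)$ is a subvector of $z(k)$ and that $w(0)$ has positive dimension. If a continuous odd causal controller has margin $\varepsilon>0$, then a linear causal controller has margin $\varepsilon/2$.

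*Proof.* On horizon $T$, apply Theorem 1 to the forms $F_j+\frac\varepsilon2|x|^2$. We obtain $\tau_T$ and a linear decision with $F_{\tau_T}\le-\frac\varepsilon2|x|^2$. Taking $p=0$ shows that $1-\tau_T\ge\varepsilon/2$. Hence $|u|^2\le|z|^2\le2|x|^2/\varepsilon$.

For each $k$, the maps $x\mapsto u(k)$ thus form a bounded sequence in the finite-dimensional space of linear functions of $\bar y(0),\dots,\bar y(k)$. Choose a diagonal subsequence along which all these maps, and $\tau_T$, converge.

For $x$ supported on a fixed horizon, discarding later outputs only decreases $F_{\tau_T}$. The limiting controller therefore has $F_\tau\le-\frac\varepsilon2|x|^2$ on every horizon, where $\tau=\lim\tau_T$. Finally, $\min\{F_0,F_1\}\le F_\tau$. ∎

## VIII. Conclusions

For one strict conditional quadratic constraint, linear decisions match continuous odd decisions in all problems exactly when the information pattern is a chain. For chains, no convexity is needed, and one scalar multiplier with finitely many inertia conditions settles feasibility. When $J_0$ is convex and $J_1$ concave in the decisions, exact linear feasibility is decidable in polynomial time for semichains and is NP-hard for every other pattern. Hence, unless P = NP, the strict form of the problem in [1] has no efficient exact solution in general.

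We have not determined whether the algorithmic part of Theorem 3 holds without convexity, or how large the advantage of continuous nonlinear decisions can be outside chains.

## Appendix: Parity of Zeros

Let $d\ge1$. Call $(\Phi,g)$ an *admissible pair* on the unit sphere of $\mathbb R^d$ if $\Phi$ is a continuous odd map into $\mathbb R^{d-1}$, $g$ is a continuous even real function, and the two have no common zero.

**Proposition 2.** Each admissible pair has a parity $\nu(\Phi,g)\in\{0,1\}$ with the following properties.

1. If $\Phi$ is smooth near its zeros and has $0$ as a regular value, then $\nu$ is the number, modulo two, of pairs $\pm x$ with $\Phi(x)=0$ and $g(x)>0$.
2. The parity is unchanged by homotopies of admissible pairs, and by multiplying $\Phi$ by an invertible matrix.
3. If $g>0$ at all zeros of $\Phi$, then $\nu=1$. If $g<0$ at all of them, then $\nu=0$.

*Proof.* This is the mod 2 intersection number [19, Ch. 2], applied on projective space. Any $\Phi$ can be approximated by a smooth odd map with regular zeros, by smoothing it and adding a small generic linear map. Define $\nu$ by counting the zeros of a close approximation, as in property 1.

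A homotopy of admissible pairs can likewise be approximated by one whose zero set is a compact one-dimensional manifold in $\mathbb{RP}^{d-1}\times[0,1]$. The part where $g>0$ is a union of components, so it has an even number of endpoints. Thus $\nu$ is well defined and homotopy invariant. An invertible matrix changes neither the zeros nor their regularity.

If $g>0$ at all zeros, deform $g$ linearly to $1$. Then deform $\Phi$ to a linear surjection, which has exactly one pair of zeros. If $g<0$ at all zeros, a close approximation has no zeros to count. ∎

**Lemma 2.** Let $\phi:\mathbb R^r\to\mathbb R^r$ and $\psi:\mathbb R^r\times\mathbb R^d\to\mathbb R^{d-1}$ be continuous and odd, and let $g:\mathbb R^r\times\mathbb R^d\to\mathbb R$ be continuous and even. Put $\Phi(\eta,\xi)=(\phi(\eta),\psi(\eta,\xi))$. If $\Phi$ and $g$ have no common zero other than the origin, then

$$\nu(\Phi,g)=\nu\big(\psi(0,\cdot),\,g(0,\cdot)\big).$$

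*Proof.* The case $r=0$ is trivial. Since $\phi(0)=0$, the pair on the right is admissible. Choose $\delta>0$ so that $(\psi,g)$ does not vanish when $|\eta|\le\delta$ and $|\xi|=1$. By a radial homotopy, we may compute $\nu(\Phi,g)$ on the boundary $\Sigma$ of the set $\{|\eta|\le\delta,\ |\xi|\le1\}$.

Replace $\phi$ by a close smooth odd map $\tilde\phi$ that has $0$ as a regular value and no zeros on $|\eta|=\delta$. Smoothing and adding a small generic linear map achieves both. The zeros of $\tilde\phi$ in the ball are the origin and finitely many antipodal pairs, so their number is odd.

The homotopy

$$\big(\tilde\phi(\eta),\ \psi(t\eta,\xi),\ g(t\eta,\xi)\big),\qquad0\le t\le1,$$

never vanishes on $\Sigma$. Its first component is nonzero where $|\eta|=\delta$, and the other two do not vanish together where $|\xi|=1$.

At $t=0$, replace $\psi(0,\cdot)$ by a close smooth odd map $\tilde\psi$ with regular zeros on the unit sphere. The zeros of $(\tilde\phi,\tilde\psi)$ on $\Sigma$ are then regular, and they form the product

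$$\{\tilde\phi=0,\ |\eta|<\delta\}\times\{\tilde\psi=0,\ |\xi|=1\}.$$

The sign of $g(0,\xi)$ depends only on the second factor, and the first factor has odd size. The two counts therefore agree modulo two. ∎
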